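# Bayesian MIDAS Regressions with Overlapping Errors: Consistency Threshold, Limit Forecasts, and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian mixed-frequency regressions are used for direct multi-step forecasting with a likelihood that treats the errors as independent, although these errors overlap. We determine the consequences for the spike-and-slab Group Lasso posterior. The errors are stationary Gaussian. The predictors are Gaussian and exogenous, with separable covariance and summable cross-correlations, and form polynomially many groups of fixed size. The penalties are deterministic, and each of the $G$ groups has prior inclusion probability about $G^{-v}$, with $v>1$. An explicit spectral threshold separates consistency from inconsistency of the posterior, the point forecast and the density forecast. Forecasts are evaluated at an independent draw of the predictors. On the inconsistent side, if a Whittle-type criterion has a unique minimizing spectrum, the density forecast converges in law to an explicit random mixture of normals with Poisson–Dirichlet weights. On the consistent side, a second threshold separates the usual contraction rate from polynomially slower rates, whose exponent we find for subpolynomial sparsity. For $h$-step errors, consistency holds throughout this class if and only if $v\ge h$.

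*Keywords:* Bayesian MIDAS regressions, Direct forecasts, Misspecification, Predictive distribution, Poisson–Dirichlet distribution

*JEL:* C11, C22, C53, C55

## 1. Introduction

Mixed-data sampling (MIDAS) regressions forecast a low-frequency variable from distributed lags of high-frequency predictors. For large panels, Mogliani and Simoni (2021) treat each lag polynomial as a group and give it a spike-and-slab Group Lasso prior. With $T$ observations, $G$ groups and $s_0$ active groups, they obtain a squared prediction error of order $s_0\log G/T$ and a consistent predictive density. Their analysis builds on Castillo et al. (2015) and Ning et al. (2020), and Mogliani and Simoni (2024) extend it to bi-level sparsity.

These theorems assume independent errors. The procedure, however, is applied to direct forecasts up to four quarters ahead, and the error of a correct $h$-step forecast is in general a moving average of order $h-1$ (Hansen and Hodrick, 1980). With a few predictors, ignoring this overlap affects standard errors but not consistency. Does the same hold when the posterior searches among many predictors?

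Sufficient conditions for good behaviour under dependence are known for penalized MIDAS estimators (Babii et al., 2022) and for generalized posteriors (Chakraborty et al., 2024). Persistence is known to aggravate spurious selection (Ferson et al., 2003; Tonini et al., 2022). Grünwald and van Ommen (2017) show by simulation that a misspecified error law can ruin Bayesian regression forecasts. Exact limits under misspecification are available for log-concave posteriors (Barbier et al., 2021). To our knowledge, no earlier result locates the point at which a sparse posterior fails under serial correlation, or describes its forecasts beyond that point.

We do both for a class of Gaussian designs that includes the autoregressive, Toeplitz-correlated predictors simulated by Mogliani and Simoni (2021). The predictors are exogenous, the penalties deterministic, $G$ is polynomial in $T$, and the prior inclusion probability is about $G^{-v}$ with $v>1$. There are three results.

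First, the prior and the dimensions determine a number $\kappa>1$, and the spectra of errors and predictors determine a number $\kappa_c$. The posterior and its forecasts are consistent if $\kappa>\kappa_c$ and inconsistent if $\kappa<\kappa_c$. Failure occurs although the model contains the true forecast density. It can occur with white-noise predictors, because overlapping lag windows make the regressors persistent.

Second, under a generic uniqueness condition, we identify the limit in the inconsistent regime. The posterior selects a number of groups of order $T/\log T$, with an explicit constant. It splits into clusters whose coefficient errors are mutually orthogonal and whose weights are Poisson–Dirichlet with parameter $1/\kappa$. The density forecast therefore stays random in the limit. In the limit law, model averaging removes on average exactly a fraction $1/\kappa$ of the excess loss of a posterior draw.

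Third, we find a second threshold inside the consistent regime. On one side the independent-error rate is retained. On the other, for subpolynomial $s_0$, it is replaced by an explicit slower power of $T$. Together the results give a rule for the prior: at horizon $h$, take $v\ge h$.

The proofs borrow from two fields. The lower bound on the marginal likelihood adapts the successive encoder for sparse regression codes of Venkataramanan et al. (2014), steering it by a discrete Föllmer drift (see Lehec, 2013). The resulting formula is of the kind that arises for mismatched codebooks (Dembo and Kontoyiannis, 2002). Poisson–Dirichlet weights are classical in random energy models (Derrida, 1981; Ruelle, 1987). Their derivation from the identities of Ghirlanda and Guerra (1998) follows Bovier and Kurkova (2004). Erba et al. (2023) find a related frozen phase in sparse submatrix selection by the replica method. The main new step here compares two integration-by-parts identities to show that two posterior draws must have either nearly equal or nearly orthogonal errors.

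Sections 2 and 3 describe the regression and the prior. Section 4 states the results, Section 5 solves an example, and Section 6 concludes. The proofs are in the Appendix.

## 2. Direct MIDAS regressions

Each of $G$ predictors is observed $m$ times per period. A fixed weighting matrix of full row rank $g$, such as an Almon matrix, maps a window of lags of predictor $j$ ending at date $t-h$ into a vector $z_{j,t}\in\mathbb R^g$. The direct regression is
$$
y_t=\theta_0\cdot Z_t+\varepsilon_t,\qquad \theta\cdot Z_t:=\sum_{j=1}^G\theta_j'z_{j,t},\qquad t=1,\dots,T. \tag{1}
$$
We view $\theta$ as a $G\times g$ matrix with rows $\theta_j'$. Its support $S$ is the set of nonzero rows. The true support is $S_0$, of size $s_0$. We write $\mathbf Z_j$ for the $T\times g$ design block of group $j$, and $\mathbf Z\theta=\sum_j\mathbf Z_j\theta_j$.

The Euclidean and Frobenius norms are denoted by $|\cdot|$ and the operator norm by $\|\cdot\|$. For a function of frequency, $\int\psi$ stands for $(2\pi)^{-1}\int_{-\pi}^{\pi}\psi(\omega)\,d\omega$.

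The leading case has Gaussian $\mathrm{MA}(h-1)$ errors of variance $\sigma_0^2$, independent of the predictors. Then $\mathcal N(\theta_0\cdot Z_t,\sigma_0^2)$ is the exact law of $y_t$ given the predictors and the responses up to $t-h$.

## 3. Bayesian MIDAS forecasts

The working model is the spike-and-slab hierarchy of Mogliani and Simoni (2021), with the latent scales integrated out:
$$
\begin{aligned}
y\mid \mathbf Z,\theta,\sigma^2&\sim\mathcal N(\mathbf Z\theta,\sigma^2I_T),\\
\theta_j\mid\sigma^2,\pi_0&\overset{\text{ind}}{\sim}\pi_0\,\mathrm{Dirac}(0)+(1-\pi_0)\,\text{M-Laplace}(\sigma/\lambda_j),\\
\pi_0&\sim\mathrm{Beta}(c,1),\qquad \sigma^2\sim\text{Inv-Gamma}(a_1,b_1).
\end{aligned} \tag{2}
$$
The slab has density $C_g(\lambda_j/\sigma)^g\exp(-\lambda_j|\theta_j|/\sigma)$. We denote the posterior by $\Pi(\cdot\mid y,\mathbf Z)$ and the posterior mean of $\theta$ by $\widehat\theta$.

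Forecasts are evaluated at a draw $Z_{\rm new}$ from the stationary law of $Z_t$, independent of the sample. For finitely dependent predictors this is the situation at every sufficiently distant date. A coefficient error $\delta=\theta-\theta_0$ produces the excess mean squared forecast error
$$
\mathcal L(\delta):=\mathbf E(\delta\cdot Z_{\rm new})^2 .
$$
Let $\mathsf n(\cdot\,;\mu,\sigma^2)$ be the normal density. After centring at the true conditional mean, the density forecast and its target are
$$
\widehat p=\int \mathsf n\big(\cdot\,;(\theta-\theta_0)\cdot Z_{\rm new},\sigma^2\big)\,d\Pi(\theta,\sigma^2\mid y,\mathbf Z),\qquad p_0=\mathsf n(\cdot\,;0,\sigma_0^2).
$$

## 4. Theoretical properties

### 4.1 Assumptions

**Assumption 4.1.** The errors are centred, stationary, Gaussian and independent of the predictors. They have a fixed continuous spectral density $f$, with $\sigma_0^2=\int f>0$. Moreover, $|\theta_0|$ is bounded and $s_0\log T=o(T)$.

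**Assumption 4.2.** The regressors are centred and jointly Gaussian, with
$$
\mathrm{Cov}(z_{j,t},z_{k,t'})=R_{jk}\int e^{i(t-t')\omega}F(\omega).
$$
The $g\times g$ spectral density $F$ is fixed and continuous, and $\int\log(b'Fb)$ is bounded below over unit vectors $b\in\mathbb R^g$. The correlation matrix $R$ has eigenvalues bounded away from zero, and $|R_{jk}|\le d_{|j-k|}$ for a fixed summable sequence $(d_l)$.

**Assumption 4.3.** $G=T^{\gamma+o(1)}$ and $c=G^{v+o(1)}$, with $\gamma>0$ and $v>1$. The $\lambda_j$ are deterministic and lie in $[1/\log T,\log T]$. The constants $a_1,b_1>0$ are fixed.

The condition on $F$ holds for every weighting matrix if the high-frequency predictors share a continuous positive spectral density. Indeed, $b'Fb$ then dominates a nonnegative trigonometric polynomial of bounded degree whose mean is bounded away from zero. By Mahler's inequality, the logarithmic integral of such a polynomial is bounded below. Assumption 4.2 thus covers AR(1) predictors with geometrically decaying cross-correlations. It excludes pervasive factors.

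### 4.2 The consistency threshold

For a real $g\times g$ matrix $\Sigma$, let $\varphi_\Sigma=\sum_{i,l}\Sigma_{il}F_{il}$. If $\Sigma\succeq0$, this is the spectrum of a linear combination of independent copies of the regressors. Define
$$
\kappa=\frac{v\gamma-1+g/2}{\gamma-1}\ \ \text{ if }\gamma>1,\qquad \kappa=\infty\ \ \text{ if }\gamma\le1,
$$
and
$$
\kappa_c=\sup_{\Sigma\succeq0,\ \Sigma\ne0}\ \frac{\log\int f-\log\int f/(1+\varphi_\Sigma)}{\int\log(1+\varphi_\Sigma)} . \tag{3}
$$
In a model with about $T/\log T$ groups, $\kappa$ is the prior cost of one more group divided by the entropy gained in choosing it. Note that $\kappa>v$.

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold.*

*(a) If $\kappa>\kappa_c$, then for every $\eta>0$,*
$$
\Pi\big(\mathcal L(\theta-\theta_0)+|\sigma^2-\sigma_0^2|>\eta\mid y,\mathbf Z\big)\to0,\qquad \mathcal L(\widehat\theta-\theta_0)\to0,\qquad \|\widehat p-p_0\|_1\to0,
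$$
*all in probability.*

*(b) If $\kappa<\kappa_c$, there is $\eta>0$ such that*
$$
\Pi\big(\mathcal L(\theta-\theta_0)>\eta,\ \sigma^2<\sigma_0^2-\eta\mid y,\mathbf Z\big)\to1
$$
*in probability, and*
$$
\liminf_T\mathbf P\big(\mathcal L(\widehat\theta-\theta_0)>\eta\big)>0,\qquad \liminf_T\mathbf P\big(\|\widehat p-p_0\|_1>\eta\big)>0 .
$$

The threshold is related to the largest ratio between the true and the nominal variance of a regression score,
$$
\rho=\max_{b\in\mathbb R^g\setminus\{0\}}\frac{\int f\,b'Fb}{\sigma_0^2\int b'Fb}.
$$
Taking $\Sigma=tbb'$ with $t\downarrow0$ in (3) gives the first inequality below. Jensen's inequality for the probability density $f/\sigma_0^2$ gives the second:
$$
\rho\le\kappa_c\le\max_\omega f(\omega)/\sigma_0^2 . \tag{4}
$$
For independent errors $\kappa_c=1$, so case (b) never arises.

### 4.3 The limit of the forecasts

For finite $\kappa>1$ consider
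$$
J_\kappa(\Sigma)=\log\int\frac{f}{1+\varphi_\Sigma}+\kappa\int\log(1+\varphi_\Sigma),\qquad\Sigma\succeq0 .
$$
At $\kappa=1$ this would be the profile Whittle criterion for fitting the spectrum $\sigma^2(1+\varphi_\Sigma)$ to the errors. By (A2) below, $J_\kappa(\Sigma)\ge(\kappa-1)\log(1+\operatorname{tr}\Sigma)-C$. The minimizers therefore form a nonempty compact set, which excludes zero exactly when $\kappa<\kappa_c$.

For $0<\alpha<1$, the law $\mathrm{PD}(\alpha,0)$ is that of the ranked points of a Poisson process with intensity $x^{-1-\alpha}dx$ on $(0,\infty)$, divided by their sum (Pitman and Yor, 1997).

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold with $\kappa<\kappa_c$. Suppose that all minimizers of $J_\kappa$ give the same spectrum $\varphi_*$. Put*
$$
\sigma_*^2=\int\frac{f}{1+\varphi_*},\qquad V=\kappa\,\sigma_*^2\int\varphi_* .
$$

*(a) The posterior law of*
$$
\Big(\sigma^2,\ \ \mathcal L(\theta-\theta_0),\ \ \frac{|S|\log(G/T)}{T}\Big)
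$$
*converges weakly, in probability, to the point mass at $\big(\sigma_*^2,\ V,\ \tfrac12\int\log(1+\varphi_*)\big)$.*

*(b) Let $(w_i)\sim\mathrm{PD}(1/\kappa,0)$, and let $\xi_i$ be i.i.d. $\mathcal N(0,V)$, independent of $(w_i)$. Then, jointly in distribution,*
$$
\mathcal L(\widehat\theta-\theta_0)\Rightarrow V\sum_iw_i^2,\qquad (\widehat\theta-\theta_0)\cdot Z_{\rm new}\Rightarrow\sum_iw_i\xi_i,
$$
$$
\widehat p\ \Rightarrow\ \sum_iw_i\,\mathsf n(\cdot\,;\xi_i,\sigma_*^2)\quad\text{in }L^1(\mathbb R).
$$
*The limiting excess loss $V\sum_iw_i^2$ has mean $(1-1/\kappa)V$.*

One might expect the errors of different spurious models to cancel in the posterior mean. They do not, because the largest clusters keep nonvanishing weights. Each cluster contributes one normal component, with a wrong centre and too small a variance.

The uniqueness condition is generic. The concave function $\kappa\mapsto\min J_\kappa$ is differentiable outside a countable set. Where it is differentiable, all minimizers share the value of $\int\log(1+\varphi_\Sigma)$. For $g=1$ this value determines $\Sigma$.

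For general $g$, fix $\kappa$ and $F$ and write $e^{J_\kappa(\Sigma)}=\int f\psi_\Sigma$, where $\psi_\Sigma=e^{\kappa\int\log(1+\varphi_\Sigma)}/(1+\varphi_\Sigma)$. The minimum over $\Sigma$ is a continuous concave functional on the positive even continuous functions $f$. By Mazur's theorem it is Gateaux differentiable on a dense $G_\delta$ set. On that set the minimizing $\psi_\Sigma$ is unique. It determines $\varphi_\Sigma$, because $\int\log\psi_\Sigma=(\kappa-1)\int\log(1+\varphi_\Sigma)$.

### 4.4 Contraction rates and the choice of prior

**Theorem 4.3.** *Let Assumptions 4.1–4.3 hold with $\kappa>\kappa_c$.*

*(a) If $v+g/(2\gamma)>\rho$, then for some constant $C$,*
$$
\Pi\Big(\mathcal L(\theta-\theta_0)>C\,\frac{\max(s_0,1)\log G}{T}\ \Big|\ y,\mathbf Z\Big)\to0\quad\text{in probability}.
$$

*(b) If $v+g/(2\gamma)<\rho$ and $s_0\le T^{o(1)}$, then*
$$
a:=\frac{(\rho-v)\gamma-g/2}{\rho-1}
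$$
*lies in $(0,1)$, and for every $\eta>0$,*
$$
\Pi\big(T^{a-1-\eta}\le\mathcal L(\theta-\theta_0)\le T^{a-1+\eta}\mid y,\mathbf Z\big)\to1\quad\text{in probability}.
$$

Case (b) can occur with $\gamma<1$. The usual rate can thus be lost even with fewer predictors than observations.

**Corollary 4.4.** *Fix an integer $h\ge1$ and $v>1$.*

*(a) If $v\ge h$, the conclusions of Theorems 4.1(a) and 4.3(a) hold for every model that satisfies Assumptions 4.1–4.3 and has $\mathrm{MA}(h-1)$ errors.*

*(b) If $v<h$, there is such a model, with white-noise high-frequency predictors, in which the posterior and both forecasts are inconsistent.*

## 5. An illustration in closed form

Let $h=2$ and $\varepsilon_t=(e_t+e_{t-1})/\sqrt2$, with $e_t$ i.i.d. standard normal. Let the high-frequency predictors be independent Gaussian white noises. Give them flat weights over two periods, so that $g=1$, and normalize the regressors. Then $f=F=1+\cos\omega$ and $\rho=3/2$. With $u=\sqrt{1+2\Sigma}$,
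$$
\int\frac f{1+\varphi_\Sigma}=\frac2{u(u+1)},\qquad \int\log(1+\varphi_\Sigma)=2\log\frac{u+1}2 .
$$
Hence $J_\kappa=-\log u+(2\kappa-1)\log\frac{u+1}{2}$. Its unique minimizer is $u=\max\{1,1/(2\kappa-2)\}$, so $\kappa_c=3/2$. For bounded $s_0$ the three regimes are as follows.

| Range | Excess loss of a posterior draw |
|---|---|
| $(3-2v)\gamma<1$ | $O(\log G/T)$ |
| $1<(3-2v)\gamma<2$ | $T^{(3-2v)\gamma-2+o(1)}$ |
| $(3-2v)\gamma>2$ | tends to $V=\kappa(3-2\kappa)$ |

In the last regime $\sigma_*^2=8(\kappa-1)^2/(2\kappa-1)$, and the limiting excess loss of the point forecast has mean $(\kappa-1)(3-2\kappa)$.

At $\kappa=5/4$, for example, the true error variance is 1 but the posterior concentrates at $1/3$. The density forecast converges to a mixture of $\mathcal N(\xi_i,1/3)$ laws with $\mathrm{PD}(4/5,0)$ weights and centres of variance $5/8$.

## 6. Concluding remarks

Ignoring the overlap of direct forecast errors can make a sparse Bayesian forecast inconsistent, even when every marginal forecast density is correctly specified. For the Gaussian designs considered here, we have located the threshold, identified the limit forecast beyond it under a uniqueness condition, and shown that the choice $v\ge h$ restores the independent-error rate.

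The theorems do not cover equality at either threshold, factor designs, or lagged responses among the regressors. Nor do they cover the data-tuned penalties and the boundary choice $c\approx G$ used in the computations of Mogliani and Simoni (2021). Those authors find that their model no longer ranks first beyond one quarter. Our results are asymptotic and do not establish the cause of that finding.

## Appendix

### A.1 Notation and standard facts

The positive constants $C$ and $c_0$ may change from line to line. "W.h.p." means with probability tending to one. For matrices, $B\cdot M=\operatorname{tr}(B'M)$.

**Covariances.** For a real $g\times g$ matrix $Q$, let $\Gamma(Q)$ be the $T\times T$ matrix with entries $\int e^{i(t-t')\omega}\varphi_Q$. Put $\Gamma_0=\int F$. For $G\times g$ matrices $u$ and $\delta$,
$$
\mathbf E[(\mathbf Zu)(\mathbf Z\delta)']=\Gamma(u'R\delta),\qquad\|\Gamma(Q)\|\le C|Q|,\qquad \mathcal L(\delta)=(\delta'R\delta)\cdot\Gamma_0\asymp|\delta|^2. \tag{A1}
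$$
For $Q\succeq0$ and $t\ge0$,
$$
T^{-1}\log\det(tI+\Gamma(Q))\ \ge\ \int\log(t+\varphi_Q)\ \ge\ \log(t+\operatorname{tr}Q)-C. \tag{A2}
$$
The first inequality holds because finite-past prediction variances dominate the Kolmogorov–Szegő variance. The second follows from Assumption 4.2 and concavity of the logarithm.

**Concentration.** Let $X$ be a standard Gaussian vector, and suppose $\|H\|\le C$ and $|H|^2+|b|^2\le CT$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the Gaussian tail bound give
$$
\mathbf P\big(|X'HX+b'X-\operatorname{tr}H|>\eta T\big)\le4e^{-c_0T\min(\eta,\eta^2)}. \tag{A3}
$$

**Toeplitz limits.** A product of Toeplitz matrices with continuous symbols differs from the Toeplitz matrix of the product symbol by $o(\sqrt T)$ in Frobenius norm. The same holds for inverses when the symbol is positive, and in that case the normalized log-determinant tends to the integral of the log-symbol (Grenander and Szegő, 1958).

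Write $A=(I+\Gamma(\Sigma))^{-1}$. These facts, (A3) and the Borel–Cantelli lemma give, almost surely,
$$
\begin{aligned}
&T^{-1}\log\det A^{-1}\to\int\log(1+\varphi_\Sigma),\qquad T^{-1}\varepsilon'A\varepsilon\to\int\frac f{1+\varphi_\Sigma},\\
&T^{-1}\varepsilon'\Gamma(B)A\varepsilon\to B\cdot M,\\
&T^{-1}\big[\varepsilon'A\Gamma(B)A\varepsilon+\beta^{-1}\operatorname{tr}\{\Gamma(B)(I-A)\}\big]\to B\cdot N,
\end{aligned} \tag{A4}
$$
where
$$
M=\int\frac{fF}{1+\varphi_\Sigma},\qquad N=\int F\Big[\frac f{(1+\varphi_\Sigma)^2}+\frac{\varphi_\Sigma}{\beta(1+\varphi_\Sigma)}\Big].
$$
By equicontinuity, the convergence is uniform on compact sets of $\Sigma\succeq0$, $B$ and $\beta>0$. Since $F(-\omega)=\overline{F(\omega)}=F(\omega)'$, the matrices $M$ and $N$ are real and symmetric. Also $M$ is positive definite, uniformly on compact sets.

*From now on we fix a path of $\varepsilon$ for which (A4) holds.* Probabilities refer to the predictors. No constant or limit law below depends on the path, so the unconditional statements follow by dominated convergence and Fatou's lemma.

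**The prior.** A support of size $k$ has prior probability $c\,k!/\prod_{i=0}^k(c+G-i)$. For large $T$, therefore,
$$
\frac{k!}{2(2c)^k}\le\Pi(S)\le\frac{k!}{c^k},\qquad\Pi(|S|\ge k)\le2(G/c)^k. \tag{A5}
$$
Suppose that $|\theta|$ is bounded and that $\sigma^2$ lies in a compact subset of $(0,\infty)$. The logarithm of the joint slab density then lies between $-C(k\log\log T+\sqrt k\log T)$ and $Ck\log\log T$. A ball of radius $t$ in $\mathbb R^{gk}$ has volume $(t^2/k)^{gk/2}e^{O(k)}$.

For $\gamma>1$ put $L=(\gamma-1)\log T$. Uniformly in $k=O(T/\log T)$ we have $k\log k=k\log T+o(T)$. Hence
$$
\binom Gk\le e^{Lk+o(T)},\qquad \Pi(\text{support }S,\ \theta_S\in\mathcal B,\ \sigma^2\in\mathcal I)=e^{-\kappa Lk+o(T)}. \tag{A6}
$$
Here $\mathcal B$ is any ball with bounded centre and radius in $[1/\log T,C]$. The set $\mathcal I$ is any interval of length at least $1/\log T$ inside a fixed compact subset of $(0,\infty)$.

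**The posterior.** Write $x=(S,\delta,\sigma^2)$, with $\delta=\theta-\theta_0$, and put
$$
r=\varepsilon-\mathbf Z\delta,\qquad Q=\delta'R\delta,\qquad W(x)=\sigma^{-T}e^{-|r|^2/(2\sigma^2)},\qquad\mathcal E=\int W\,d\Pi .
$$
The posterior is $W\,d\Pi/\mathcal E$.

### A.2 Technical lemmas

**Lemma A.1.** *Fix $K$. W.h.p., for all $\delta$ with at most $KT/\log T$ nonzero rows and all $Q'\succeq0$:*

*(i) $|\mathbf Z\delta|^2\le CT|\delta|^2$;*

*(ii) $|\varepsilon-\mathbf Z\delta|^2\ge c_0T(1+|\delta|^2)$;*

*(iii) $(\mathbf Z\delta)'\Gamma(Q')\mathbf Z\delta\ge c_0T|\delta|^2\operatorname{tr}Q'$.*

*The supremum of $|\mathbf Z\delta|^2/(T|\delta|^2)$ over these $\delta$ has bounded moments of every order.*

*Proof.* There are at most $e^{CT}$ supports. For a fixed mesh, the unit sphere on each support has a net of size $e^{o(T)}$. A union bound over $1/2$-nets and (A3) give (i) and the moment bound.

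Let $D$ be a deterministic matrix with $\|D\|\le C$ and $\operatorname{tr}\{D\Gamma(Q)D'\}\ge c_0T\operatorname{tr}Q$ for all $Q\succeq0$. For unit $\delta$, the covariance of $D\mathbf Z\delta$ has bounded norm and trace at least $c_0T$. A fixed fraction of its eigenvalues is thus bounded below, and
$$
\mathbf P\big(|D\mathbf Z\delta|\le\eta\sqrt T\big)\le(C\eta)^{c_0T}.
$$
Choose $\eta$ small enough to beat the number of supports. A net of mesh $\eta/C$ and (i) then give $|D\mathbf Z\delta|\ge\eta\sqrt T|\delta|/2$ uniformly, w.h.p.

Taking for $D$ the projection orthogonal to $\varepsilon$ gives $|r|\ge c_0\sqrt T|\delta|$. Together with $|r|\ge|\varepsilon|-C\sqrt T|\delta|$, this proves (ii).

Next take $D=\Gamma(Q')^{1/2}$ with $\operatorname{tr}Q'=1$. The trace condition follows from (A2) and
$$
\operatorname{tr}\{\Gamma(Q')\Gamma(Q)\}\ge T\{\det\Gamma(Q')\det\Gamma(Q)\}^{1/T}.
$$
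The constants do not depend on $Q'$, so a finite net of matrices $Q'$ and (i) yield (iii). ∎

**Lemma A.2.** *W.h.p.,*
$$
\log\mathcal E\ge-\tfrac T2(1+\log\sigma_0^2)-o(T). \tag{A7}
$$
*For sufficiently large constants $K$ and $K'$, the set*
$$
\mathcal K=\{|S|\le KT/\log T,\ \ |\delta|\le K',\ \ 1/K'\le\sigma^2\le K'\}
$$
*satisfies $\int_{\mathcal K^c}(1+|\delta|)\,d\Pi(\cdot\mid y,\mathbf Z)\to0$ in probability.*

*Proof.* The set $\{S=S_0,\ |\delta|\le1/T,\ |\sigma^2-\sigma_0^2|\le1/T\}$ has prior mass at least $T^{-C(s_0+1)}=e^{-o(T)}$. With Lemma A.1(i), this gives (A7).

Put $t=\sigma^2+|\delta|^2$. By Gaussian integration and (A2),
$$
\mathbf EW=\det(\sigma^2I+\Gamma(Q))^{-1/2}e^{-\varepsilon'(\sigma^2I+\Gamma(Q))^{-1}\varepsilon/2}\le C^Tt^{-T/2}e^{-c_0T/t}.
$$
Thus $(1+|\delta|)\mathbf EW\le e^{CT}$ for every $x$. By (A5), supports larger than $KT/\log T$ have prior mass at most $\exp\{-(v-1)\gamma KT+o(T)\}$. For large $K$, Markov's inequality shows that their contribution is negligible compared with (A7).

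On the remaining supports, Lemma A.1(ii) gives $W^{1/T}\le\sigma^{-1}\exp\{-c_0(1+|\delta|^2)/\sigma^2\}$. This bound is at most $C/(1+|\delta|)$. It also tends to zero, uniformly in $\delta$, as $\sigma\to0$ or $\sigma\to\infty$. A large $K'$ completes the proof. ∎

We may therefore restrict the posterior to $\mathcal K$. This changes $\widehat\theta$ and $\widehat p$ by $o_P(1)$.

Let $\langle\cdot\rangle$ denote the average over independent draws $x^1,x^2,\dots$ from the restricted posterior. We write $X\approx Y$ if $|X-Y|\to0$ in probability under $\mathbf E\langle\cdot\rangle$. Whenever we take expectations of such relations, uniform integrability follows from the boundedness of $\mathcal K$ and the moment bound in Lemma A.1.

For the rest of this subsection $\gamma>1$. Put
$$
\alpha=1/\kappa,\qquad\beta=\alpha/\sigma^2,\qquad\Sigma=\beta Q,
$$
$$
\Psi(\sigma^2,\Sigma)=-\frac12\Big[\log\sigma^2+\frac1{\sigma^2}\int\frac f{1+\varphi_\Sigma}+\kappa\int\log(1+\varphi_\Sigma)\Big].
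$$
The maximum of $\Psi$ is $\Psi^*_\kappa=-(1+\min J_\kappa)/2$. It is attained exactly when $\Sigma$ minimizes $J_\kappa$ and $\sigma^2=\int f/(1+\varphi_\Sigma)$.

**Lemma A.3.** $T^{-1}\log\mathcal E\ge\Psi^*_\kappa-o_P(1)$.

*Proof.* Fix a maximizer $(\sigma^2,\Sigma)$. If $\Sigma=0$, use (A7). Otherwise, for arbitrarily large fixed $n$, write $\Sigma/\beta=\sum_{i=1}^nb_ib_i'$ with $0<|b_i|^2\le C/n$. Define
$$
D_i=\Gamma(b_ib_i'),\qquad H_i=\Big(\beta^{-1}I+\sum_{l>i}D_l\Big)^{-1},\qquad\Phi_i(r)=r'H_ir+\log\det(\beta H_i^{-1}).
$$
Then $\|D_i\|\le C/n$, $\|H_i\|\le\beta$ and $\Phi_n(r)=\beta|r|^2$.

*Independent predictors.* Suppose first that $R=I$. Split the predictors into $n$ blocks of comparable size and start from $r_0=\varepsilon$. At step $i$, the residual $r_{i-1}$ depends only on earlier blocks and has norm $O_P(\sqrt T)$. Set
$$
p=H_{i-1}r_{i-1},\qquad \nu^2=p'D_ip,\qquad k_i=\lceil\nu^2/(2L)\rceil .
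$$
Here $\nu>0$ almost surely and $k_i=O_P(T/\log T)$.

For $j$ in block $i$, decompose
$$
\mathbf Z_jb_i=t_jD_ip/\nu+X_j,\qquad t_j=p'\mathbf Z_jb_i/\nu .
$$
Given the earlier blocks, the $t_j$ are i.i.d. standard normal. The $X_j$ are i.i.d. centred Gaussian vectors, independent of the $t_j$, with covariance at most $D_i$ and $p'X_j=0$.

For fixed $\eta\in(0,1)$, the expected number of $t_j$ in $[(1-\eta)\sqrt{2L},\sqrt{2L}]$ is $T^{\gamma-(1-\eta)^2(\gamma-1)+o(1)}$. This exceeds $T$ by a power of $T$. Hence w.h.p. there are at least $k_i$ indices with $t_j=(1+o(1))\sqrt{2L}$. Select $k_i$ of them, using only the $t_j$, and give each the coefficient $b_i/\sqrt{k_i}$.

Since $2Lk_i=\nu^2+O(L)$ and $|D_ip|/\nu\le C$, the selected groups contribute $D_ip+X+o_P(\sqrt T)$ to the fit. Here $X$ has the conditional law of a single $X_j$. Because $r_{i-1}=(H_i^{-1}+D_i)p$, the new residual is
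$$
r_i=H_i^{-1}p-X+o_P(\sqrt T).
$$
By (A3),
$$
r_i'H_ir_i+2Lk_i\le p'(H_i^{-1}+D_i)p+\operatorname{tr}(H_iD_i)+o_P(T).
$$
The first term on the right equals $r_{i-1}'H_{i-1}r_{i-1}$. Moreover,
$$
\log\det H_{i-1}^{-1}-\log\det H_i^{-1}=\log\det(I+H_iD_i)\ge\operatorname{tr}(H_iD_i)-CT/n^2 .
$$
Thus $\Phi_i(r_i)+2Lk_i\le\Phi_{i-1}(r_{i-1})+CT/n^2+o_P(T)$.

Summing over $i$ produces a coefficient matrix $\widetilde\delta$ with $k=\sum_ik_i$ nonzero rows, $|\widetilde\delta|^2=\operatorname{tr}\Sigma/\beta$, and
$$
\beta|\varepsilon-\mathbf Z\widetilde\delta|^2+2Lk\le\beta\varepsilon'A\varepsilon+\log\det A^{-1}+CT/n+o_P(T). \tag{A8}
$$

*Correlated predictors.* Given $\eta>0$, keep only the indices in an arithmetic progression with a large fixed step. The corresponding submatrix of $R$ is within $\eta$ of $I$ in operator norm. On an enlarged probability space these predictors can be written as
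$$
\mathbf Z=\sqrt{1-\eta}\,\mathbf Z^\circ+\mathbf Z^{\circ\circ}. \tag{A9}
$$
The two arrays are independent and have the form in Assumption 4.2. Their cross-sectional covariances are $I$ and a matrix of norm at most $2\eta$, respectively. Construct $\widetilde\delta$ from $\mathbf Z^\circ$. Then $|(\mathbf Z-\mathbf Z^\circ)\widetilde\delta|\le C\sqrt{\eta T}$ w.h.p., so (A8) holds with an extra term $C\sqrt\eta\,T$.

*Prior mass.* By (A8), $k\le CT/\log T$ w.h.p. Integrate $W$ over the $(1/\log T)$-neighbourhood of $(\theta_0+\widetilde\delta,\sigma^2)$, with support the union of $S_0$ and the selected indices. By (A6) and Lemma A.1(i),
$$
\log\mathcal E\ge-\tfrac T2\log\sigma^2-\tfrac\kappa2\big(\beta|\varepsilon-\mathbf Z\widetilde\delta|^2+2Lk\big)-o_P(T).
$$
Apply (A8) and (A4), and then let $n\to\infty$ and $\eta\to0$. ∎

The next lemma uses two more objects. Let $U$ be $R^{-1}$ times the $G\times g$ matrix with rows $\varepsilon'\mathbf Z_j/T$. Let $S^+$ be the set of indices within distance $\sqrt{\log T}$ of $S\cup S_0$. On $\mathcal K$ we have $|S^+|=o(T)$. Multiplication by $1_{S^+}$ sets all other rows to zero. The matrices $M$ and $N$ are evaluated at the $(\beta,\Sigma)$ of the draw.

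**Lemma A.4.** *The distance from $(\sigma^2,\Sigma)$ to the set of maximizers of $\Psi$ is $\approx0$. Moreover, uniformly over bounded matrices $B$:*

*(a) $T^{-1}\varepsilon'\Gamma(B)r\approx B\cdot M$;*

*(b) $T^{-1}r'\Gamma(B)r\approx B\cdot N$;*

*(c) $T^{-1}\varepsilon'\mathbf Z(\delta B)\approx\beta(B'Q)\cdot M$;*

*(d) $T^{-1}r'\mathbf Z\delta\approx\beta Q\cdot N-Q\cdot\Gamma_0$;*

*(e) $1_{S^+}U\approx\beta\delta M$.*

*Proof.* For $x\in\mathcal K$, let $\mathbf P_x$ be the law of $\mathbf Z$ tilted by $W(x)^\alpha\propto e^{-\beta|r|^2/2}$. Gaussian integration and (A4) give, uniformly in $x$,
$$
\mathbf EW(x)^\alpha=\sigma^{-\alpha T}(\det A)^{1/2}e^{-\beta\varepsilon'A\varepsilon/2}=e^{\alpha T\Psi(\sigma^2,\Sigma)+o(T)}.
$$
Partition $\mathcal K$ into cells with fixed support and diameter at most $1/\log T$, using $e^{o(T)}$ cells per support. Let cell $i$ have prior mass $p_i$, and choose a point $x_i$ in it. By (A6), $\sum_ip_i^\alpha\le e^{o(T)}$. Since $t\mapsto t^\alpha$ is subadditive, any events $E_i$ satisfy
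$$
\mathbf E\Big(\sum_ip_iW(x_i)1_{E_i}\Big)^\alpha\le e^{o(T)}\max_i\ e^{\alpha T\Psi(x_i)}\,\mathbf P_{x_i}(E_i). \tag{A10}
$$

On the event of Lemma A.1, $\log W$ varies by $o(T)$ within each cell. Markov's inequality, (A10) and Lemma A.3 now have two consequences. First, the cells with $\Psi(x_i)<\Psi_\kappa^*-\eta$ have vanishing posterior mass. By compactness, this proves the first assertion.

Second, consider a statistic that varies by $o(1)$ within cells on that event. If, for each $\eta>0$, its absolute value exceeds $\eta$ with $\mathbf P_x$-probability exponentially small in $T$, uniformly in $x$, then it is $\approx0$. The differences in (a)–(e) all vary by $o(1)$ within cells, so it remains to check their tails.

Under $\mathbf P_x$, the array $\mathbf Z$ is Gaussian with covariance no larger than under $\mathbf P$, and
$$
\mathbf E_x\mathbf Zu=\beta\,\Gamma(u'R\delta)A\varepsilon,\qquad r\sim\mathcal N\big(A\varepsilon,\ \beta^{-1}(I-A)\big).
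$$
By (A4), the differences in (a)–(c) have mean $o(1)$. The same is true of (d), because the displayed law of $r$ gives
$$
\mathbf E_x[r'\mathbf Z\delta]=\beta\,\mathbf E_x[r'\Gamma(Q)r]-\operatorname{tr}\Gamma(Q).
$$
The tail bounds follow from (A3), and uniformity in $B$ follows from linearity.

For (e), note that $u\cdot U=T^{-1}\varepsilon'\mathbf Z(R^{-1}u)$. Hence $|\mathbf E_xU-\beta\delta M|=o(1)$, and the covariance of $U$ has norm at most $C/T$. The matrix $\delta$ is supported in $S^+$, and $1_{S^+}U$ has $o(T)$ nonzero coordinates. Inequality (A3) therefore gives the required tail bound. ∎

For two draws put $Q_{ll'}=(\delta^l)'R\delta^{l'}$. A subscript or superscript $l$ refers to draw $l$.

**Lemma A.5.** *Fix $n$ and a matrix $B$, and put $Y_l=(B'Q_{1l})\cdot M_l/\sigma_l^2$. Let $\psi$ be a uniformly bounded function of $x^1,\dots,x^n$ that does not depend on $\mathbf Z$. Then*
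$$
n\,\mathbf E\langle\psi Y_{n+1}\rangle=\mathbf E\Big\langle\psi\Big(\sum_{l=1}^nY_l-\alpha Y_1\Big)\Big\rangle+o(1). \tag{A11}
$$
*Moreover,*
$$
\mathbf E\Big\langle\frac{(r^1)'\Gamma(Q_{12})r^2}{T\sigma_2^2}\Big\rangle=(1-\alpha)\,\mathbf E\Big\langle\frac{Q_{11}\cdot N_1}{\sigma_1^2}\Big\rangle+o(1). \tag{A12}
$$

*Proof.* The gradient of $\log W$ with respect to the vector $\mathbf Z\delta$ is $r/\sigma^2$. Gaussian integration by parts in $\mathbf Z$, with the covariance (A1), gives
$$
\mathbf E\big\langle\psi\,\varepsilon'\mathbf Z(\delta^1B)\big\rangle=\mathbf E\Big\langle\psi\Big[\sum_{l=1}^n\frac{\varepsilon'\Gamma(B'Q_{1l})r^l}{\sigma_l^2}-n\frac{\varepsilon'\Gamma(B'Q_{1,n+1})r^{n+1}}{\sigma_{n+1}^2}\Big]\Big\rangle .
$$
The last term comes from the $n$ normalizing constants. The integration is justified by Fubini's theorem: $\mathcal K$ is bounded and deterministic, so the logarithmic derivative of the posterior density grows at most linearly in $\mathbf Z$. Divide by $T$ and apply Lemma A.4(c) on the left and (a) on the right. This gives (A11).

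Replacing $\varepsilon$ by $r^1$, which itself depends on $\mathbf Z$, adds a trace term:
$$
\mathbf E\big\langle(r^1)'\mathbf Z\delta^1\big\rangle=\mathbf E\Big\langle-\operatorname{tr}\Gamma(Q_{11})+\frac{(r^1)'\Gamma(Q_{11})r^1}{\sigma_1^2}-\frac{(r^1)'\Gamma(Q_{12})r^2}{\sigma_2^2}\Big\rangle .
$$
Now (A12) follows from Lemma A.4(b) and (d), since $\operatorname{tr}\Gamma(Q)=T\,Q\cdot\Gamma_0$. ∎

### A.3 Proof of Theorem 4.1

*Part (a).* Suppose $\gamma>1$. For $\Sigma\ne0$,
$$
J_\kappa(\Sigma)-J_\kappa(0)\ge(\kappa-\kappa_c)\int\log(1+\varphi_\Sigma)>0 .
$$
So $(\sigma_0^2,0)$ is the only maximizer of $\Psi$, and Lemma A.4 gives $\delta\approx0$ and $\sigma^2\approx\sigma_0^2$.

If $\gamma\le1$, the partition of $\mathcal K$ has only $e^{o(T)}$ cells in total. Inequality (A10) then holds with $\kappa$ replaced by any finite number above $\max(1,\kappa_c)$. The same conclusion follows, with (A7) in place of Lemma A.3.

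The claims about forecasts follow from $|\langle\delta\rangle|\le\langle|\delta|\rangle$ and
$$
\|\widehat p-p_0\|_1\le C\big\langle|\delta\cdot Z_{\rm new}|+|\sigma^2-\sigma_0^2|\big\rangle .
$$

*Part (b).* Here $\gamma>1$. The maximizers of $\Psi$ form a compact set on which $\Sigma\ne0$ and $\sigma^2<\sigma_0^2$. Lemma A.4 gives the statement about the posterior.

Take $n=1$, $\psi=1$ and $B=I$ in (A11). Since $M$ is uniformly positive definite,
$$
C\,\mathbf E\langle|Q_{12}|\rangle\ \ge\ \mathbf E\langle Y_2\rangle=(1-\alpha)\mathbf E\langle Y_1\rangle+o(1)\ \ge\ c_0 . \tag{A13}
$$

We next show that the coefficients of different draws cannot cancel. By Lemma A.4(e), $\delta\approx\delta^\circ:=1_{S^+}U(\beta M)^{-1}$. The unit vectors $n_j=U_j/|U_j|$ do not depend on the draw. Since the eigenvalues of $M$ are bounded above and below, there is $c_1\in(0,1]$ with $n_j'\delta^\circ_j\ge c_1|\delta_j^\circ|$ for all $j$. Consequently
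$$
e_j:=\big(c_1|\delta_j|-n_j'\delta_j\big)_+\le2\min\big(|\delta_j-\delta_j^\circ|,\ |\delta_j|\big),
$$
so $\mathbf E\langle|e|^2\rangle\to0$. With $\mu_j=\langle|\delta_j|\rangle$ we have $c_1\mu_j\le|\langle\delta_j\rangle|+\langle e_j\rangle$. Therefore
$$
\langle|Q_{12}|\rangle\le\sum_{j,k}|R_{jk}|\mu_j\mu_k\le C|\mu|^2\le C\big(|\langle\delta\rangle|^2+\langle|e|^2\rangle\big).
$$
By (A13), $\liminf\mathbf E|\langle\delta\rangle|^2>0$. Since $\langle\delta\rangle$ is bounded, the point forecast is inconsistent.

The mean of $\widehat p$ is $\langle\delta\rangle\cdot Z_{\rm new}$, the mean of $p_0$ is zero, and both densities have bounded expected second moments. The Cauchy–Schwarz inequality gives
$$
c_0\le\mathbf E|\langle\delta\rangle\cdot Z_{\rm new}|\le C\big(\mathbf E\|\widehat p-p_0\|_1\big)^{1/2}.
$$
As $\|\widehat p-p_0\|_1\le2$, the density forecast is inconsistent. ∎

### A.4 Proof of Theorem 4.2

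*Step 1: part (a).* At a maximizer of $\Psi$, the quantities $\sigma^2$, $\beta$, $M$ and $N$ depend only on $\varphi_*$. Denote their values by a star. Lemma A.4 gives
$$
\sigma^2\approx\sigma_*^2,\qquad M\approx M_*,\qquad N\approx N_*,\qquad\mathcal L(\delta)=\kappa\sigma^2\int\varphi_\Sigma\approx V .
$$

For the model size, take $t$ with $\kappa+t>1$. Repeat (A10) with weights $p_ie^{-tL|S_i|}$ and exponent $1/(\kappa+t)$. With Lemma A.3 this yields
$$
T^{-1}\log\big\langle e^{-tL|S|}\big\rangle\le\Psi^*_{\kappa+t}-\Psi^*_\kappa+o_P(1).
$$
As $t\to0$, the minimizers of $J_{\kappa+t}$ stay bounded and accumulate only at minimizers of $J_\kappa$. Since $J_\kappa$ is affine in $\kappa$, it follows that
$$
\Psi^*_{\kappa+t}-\Psi^*_\kappa=-\tfrac t2\int\log(1+\varphi_*)+o(t).
$$
Markov's inequality with small $t$ of each sign gives $L|S|/T\approx\frac12\int\log(1+\varphi_*)$. Finally, $L\sim\log(G/T)$.

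*Step 2: $Q_{12}$ is asymptotically positive semidefinite.* Put $\bar U=U(\beta_*M_*)^{-1}$, which does not depend on the draw. By Lemma A.4(e), $\delta^l\approx1_{S_l^+}\bar U$. On the set $O=S_1^+\cap S_2^+$ we therefore have $1_O\delta^1\approx1_O\delta^2$.

Let $\widetilde R$ be $R$ with the entries $|j-k|>\sqrt{\log T}$ set to zero. Then $\|R-\widetilde R\|\to0$. Every nonzero term of $(\delta^1)'\widetilde R\delta^2$ has both indices in $O$. Hence
$$
Q_{12}\approx(1_O\delta^1)'\widetilde R(1_O\delta^2)\approx Q^+:=(1_O\delta^1)'R(1_O\delta^1)\succeq0 .
$$

*Step 3: two draws have equal or orthogonal errors.* Apply (A11) with $n=1$, $\psi=1$ and $B=N_*M_*^{-1}$. Since $(B'Q_{1l})\cdot M_*=Q_{1l}\cdot N_*$,
$$
\mathbf E\langle Q_{12}\cdot N_*\rangle=(1-\alpha)\mathbf E\langle Q_{11}\cdot N_*\rangle+o(1).
$$
By (A12), $T^{-1}\mathbf E\langle(r^1)'\Gamma(Q_{12})r^2\rangle$ equals the same right-hand side. On the other hand, Step 2 and Lemma A.4(b) give
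$$
T^{-1}(r^1-r^2)'\Gamma(Q^+)(r^1-r^2)\approx2\,Q_{12}\cdot N_*-2T^{-1}(r^1)'\Gamma(Q_{12})r^2 .
$$
The left side is nonnegative, and we have just shown that its expectation tends to zero. Since $r^1-r^2=-\mathbf Z(\delta^1-\delta^2)$, Lemma A.1(iii) implies
$$
|\delta^1-\delta^2|^2\operatorname{tr}Q^+\approx0 .
$$
Define $q_{ll'}=Q_{ll'}\cdot\Gamma_0/V$. Then $q_{12}\approx Q^+\cdot\Gamma_0/V$ and $1-q_{12}\approx\mathcal L(\delta^1-\delta^2)/(2V)$. We conclude that
$$
q_{12}(1-q_{12})\approx0. \tag{A14}
$$

*Step 4: the cluster weights.* The array $(q_{ll'})$ is bounded, exchangeable and positive semidefinite, and $q_{ll}\approx1$. By (A14), every subsequential limit in law is the Gram array of unit vectors that are pairwise equal or orthogonal. It is thus the indicator array of an exchangeable partition of $\mathbb N$.

With $B=\Gamma_0M_*^{-1}$, identity (A11) becomes
$$
\mathbf E\langle\psi\,q_{1,n+1}\rangle=\frac1n\,\mathbf E\Big\langle\psi\Big(\sum_{l=1}^nq_{1l}-\alpha\Big)\Big\rangle+o(1).
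$$
Take for $\psi$ any continuous function of $(q_{ll'})_{l,l'\le n}$ and pass to the limit. Given the partition of $\{1,\dots,n\}$, the element $n+1$ joins the block containing 1 with probability $(n_1-\alpha)/n$, where $n_1$ is the size of that block. By exchangeability the same rule holds for every block.

This rule determines the law of the partition. It is the $(\alpha,0)$ Chinese restaurant process, which is the partition generated by i.i.d. sampling from $\mathrm{PD}(\alpha,0)$ weights (Pitman, 2006, Theorem 3.2). The whole sequence of arrays therefore converges to this limit. The case $n=1$ gives $\mathbf E\sum_iw_i^2=1-\alpha$.

*Step 5: the forecasts.* Given the sample and the draws, $(\delta^l\cdot Z_{\rm new})_{l\le n}$ is centred Gaussian with covariance $(Vq_{ll'})$. Also $\mathcal L(\langle\delta\rangle)=V\langle q_{12}\rangle$.

Let $\psi_1,\dots,\psi_k$ be bounded continuous functions. Every mixed moment of $\langle q_{12}\rangle$ and the variables $\langle\psi_j(\delta\cdot Z_{\rm new})\rangle$ is the expectation of a bounded continuous function of finitely many $q_{ll'}$. By Step 4, these moments converge to those of $\sum_iw_i^2$ and $\sum_iw_i\psi_j(\xi_i)$. All these variables are bounded, so they converge jointly in law.

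Hence the posterior law of $\delta\cdot Z_{\rm new}$ converges in distribution, for the weak topology, to the measure with mass $w_i$ at $\xi_i$. The convergence is joint with that of $\langle q_{12}\rangle$. The mean of this law converges too, by truncation, because $\mathbf E\langle(\delta\cdot Z_{\rm new})^2\rangle$ is bounded.

Finally, $\sigma^2\approx\sigma_*^2$, and convolution with $\mathsf n(\cdot\,;0,\sigma_*^2)$ is continuous from the weak topology to $L^1$. This gives the limit of $\widehat p$. ∎

### A.5 Proof of Theorem 4.3

Put $s=\max(s_0,1)$ and
$$
\Lambda=\exp\big\{(2\varepsilon'\mathbf Z\delta-|\mathbf Z\delta|^2)/(2\sigma^2)\big\}.
$$
Given $\sigma^2$, the posterior of $\theta$ is proportional to $\Lambda\,d\Pi(\theta\mid\sigma^2)$. Integrating over $\{S=S_0,\ |\delta|\le1/T\}$ shows that w.h.p., uniformly for $\sigma^2$ near $\sigma_0^2$,
$$
\int\Lambda\,d\Pi(\theta\mid\sigma^2)\ge T^{-Cs}. \tag{A15}
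$$

*Step 1: localization.* For every $\eta>0$, the posterior concentrates on
$$
\mathcal K_\eta=\{|S|\le\eta T/\log T,\ \ |\sigma^2-\sigma_0^2|\le\eta\}.
$$
The restriction on $\sigma^2$ follows from Theorem 4.1(a). That theorem also lets us assume $|\delta|\le\eta'$ for any fixed $\eta'>0$. On that part of $\mathcal K$, $\log W\le-\frac T2(1+\log\sigma_0^2)+C\eta'T$ w.h.p. By (A5), the larger supports have prior mass at most $e^{-(v-1)\gamma\eta T/2}$. Take $\eta'$ small and compare with (A7).

*Step 2: a bound for each model size.* Fix $\rho'>\rho''>\max(\rho,1)$. Given $\eta_1>0$, choose $\eta$ small. By (A3) and a union bound over supports and nets, w.h.p.
$$
\big|\,|\mathbf Z\delta|^2-T\mathcal L(\delta)\big|\le\eta_1T\mathcal L(\delta) \tag{A16}
$$
for all $\delta$ with at most $2\eta T/\log T$ nonzero rows.

Let $\chi_S$ be the supremum of $(\varepsilon'\mathbf Z\delta)^2/\mathrm{Var}(\varepsilon'\mathbf Z\delta)$ over nonzero $\delta$ supported on $S\cup S_0$. It is chi-squared with at most $g(|S|+s_0)$ degrees of freedom. By (A4) and the definition of $\rho$,
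$$
(\varepsilon'\mathbf Z\delta)^2\le(\rho\sigma_0^2+o(1))\,T\mathcal L(\delta)\,\chi_S. \tag{A17}
$$
For small $\eta_1$ and $\eta$, (A16), (A17) and the arithmetic–geometric mean inequality give a constant $c_1>0$ such that
$$
\log\Lambda\le\rho''\chi_S/2-2c_1T\mathcal L(\delta)\quad\text{on }\mathcal K_\eta .
$$
The slab density is at most $(C\log T)^{g|S|}$. So for $|S|=k$,
$$
\int\Lambda\,e^{c_1T\mathcal L(\delta)}\,d\Pi(\theta\mid S,\sigma^2)\le e^{\rho''\chi_S/2}\big(C\log T/\sqrt T\big)^{gk}.
$$

By subadditivity,
$$
\mathbf E\Big(\sum_{|S|=k}e^{\rho''\chi_S/2}\Big)^{1/\rho'}\le\binom GkC^{k+s}.
$$
Thus w.h.p. the sum is at most $\{T^2\binom GkC^{k+s}\}^{\rho'}$ for all $k\le T$. In particular,
$$
\chi_S\le C(|S|+s)\log T\quad\text{for all }|S|\le T. \tag{A18}
$$

Put $a'=\{(\rho'-v)\gamma-g/2\}/(\rho'-1)$. Combining these bounds with (A5) and (A15) gives, w.h.p. and for all $k$,
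$$
\int_{\mathcal K_\eta\cap\{|S|=k\}}e^{c_1T\mathcal L(\delta)}\,d\Pi(\cdot\mid y,\mathbf Z)\le T^{Cs}\exp\Big\{k\Big[(\rho'-1)\log\frac{T^{a'}}k+o(\log T)\Big]\Big\}. \tag{A19}
$$
For $k=0$ the exponential is read as 1.

*Step 3: upper bounds.* In case (a), choose $\rho'<v+g/(2\gamma)$, so that $a'<0$. The sum of (A19) over $k$ is then at most $2T^{Cs}$. Markov's inequality proves (a).

In case (b) we have $\rho>v>1$ and $0<a<\gamma$. If $\gamma>1$, the inequality $\kappa>\kappa_c\ge\rho$ rearranges to $a<1$. Hence $a<1$ for every $\gamma$.

Fix a small $\eta_0\in(0,a)$ and choose $\rho'$ so that $a'<a+\eta_0/2$. By (A19), supports larger than $T^{a+\eta_0}$ have vanishing posterior mass. Also, the sum of (A19) over $k$ is $\exp\{o(T^{a+\eta_0})\}$. The posterior therefore concentrates on
$$
\{|S|\le T^{a+\eta_0},\ \ T\mathcal L(\delta)\le T^{a+\eta_0}\}.
$$

*Step 4: the lower bound in (b).* Put $a''=a-\eta_0$ and $k=\lceil T^{a''}\rceil$. Let $b$ attain $\rho$, with $b'\Gamma_0b=1$, and put $\tau^2=2\rho\sigma_0^2(\gamma-a'')\log T$.

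Use the decomposition (A9) with a small parameter $\eta_2$. The scores $\varepsilon'\mathbf Z^\circ_jb/\sqrt T$ are i.i.d. normal with variance tending to $\rho\sigma_0^2$. W.h.p. at least $k$ of them exceed $(1-\eta_2)\tau$. Select $k$ such indices and let $\widetilde\delta_j=\tau b/\sqrt T$ on them. The sum of the selected scores of $\mathbf Z^{\circ\circ}$ is $O_P(\sqrt k)$. Taking $\eta,\eta_1\le\eta_2$ and using (A16), we obtain w.h.p.
$$
\varepsilon'\mathbf Z\widetilde\delta\ge(1-C\eta_2)k\tau^2,\qquad|\mathbf Z\widetilde\delta|^2\le(1+C\eta_2)k\tau^2 .
$$
So $\log\Lambda\ge k\{\rho(\gamma-a'')-C\eta_2\}\log T$ at $\widetilde\delta$, uniformly over $|\sigma^2-\sigma_0^2|\le\eta$.

Consider the ball of radius $\sqrt{k/T}$ around $\theta_0+\widetilde\delta$, with support the union of $S_0$ and the selected indices. By (A16)–(A18), $\log\Lambda$ varies by $O(k\sqrt{\log T})$ on this ball. Since $s_0=o(k)$, its conditional prior mass is $\exp\{-k(v\gamma-a''+g/2+o(1))\log T\}$. For small $\eta_2$ it follows that
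$$
\log\int\Lambda\,d\Pi(\theta\mid\sigma^2)\ge k\{(\rho-1)\eta_0-C\eta_2-o(1)\}\log T\ge k .
$$

On the set $\mathcal K_\eta\cap\{|S|\le T^{a+\eta_0},\ T\mathcal L(\delta)\le T^{a-4\eta_0}\}$, inequalities (A17) and (A18) give
$$
\log\Lambda\le CT^{a-3\eta_0/2}\sqrt{\log T}=o(k).
$$
This set therefore has vanishing posterior mass. As $\eta_0$ is arbitrary, (b) follows. ∎

### A.6 Proof of Corollary 4.4

An $\mathrm{MA}(h-1)$ spectrum has the form $f=|\sum_{l<h}\vartheta_le^{il\omega}|^2$. By the Cauchy–Schwarz inequality, $f\le h\sigma_0^2$. Hence (4) gives $\rho\le\kappa_c\le h$. If $v\ge h$, then $\kappa>v\ge\kappa_c$ and $v+g/(2\gamma)>\rho$. This proves (a).

For (b), let $\varepsilon_t$ be the sum of $h$ consecutive i.i.d. standard normal shocks. Give independent Gaussian white-noise predictors flat weights over $n$ periods. Then
$$
\rho=\sum_{|l|<h}\Big(1-\frac{|l|}h\Big)\Big(1-\frac{|l|}n\Big)_+\ \longrightarrow\ h\qquad(n\to\infty).
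$$
Fix $n$ with $\rho>v$. Since $\kappa\to v$ as $\gamma\to\infty$, a large $\gamma$ gives $\kappa<\rho\le\kappa_c$. Theorem 4.1(b) applies. ∎
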